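# THE WORST-CASE RATE OF BFGS ON LOGARITHMS OF NONSMOOTH, NONCONVEX HOMOGENEOUS FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f$ be a Lipschitz, positively homogeneous function on $\mathbf R^n$, positive away from the origin but not necessarily convex or smooth. We prove that BFGS with any Armijo-Wolfe line search, applied to $\log f$, converges R-linearly at a rate independent of $f$ and of the initial data. The rate $\rho_n$ solves $\log(1/\rho)=c_1(1-c_2)\rho^n$, where $c_1,c_2$ are the line search parameters, so $1-\rho_n\sim(\log n)/n$. For every $n\ge2$, a family of spirals shows that $\rho_n$ is exactly the worst case. We also obtain linear rates for the logarithm of the optimality gap of convex functions satisfying a radial curvature bound, and for the Broyden family with an exact line search on $\log f$ when $f$ is $C^1$ away from the origin. Finally, we apply BFGS to $f$ itself. We prove an $O(1/k^2)$ bound that covers every norm, and we prove convergence without convexity, for exact or strong Wolfe line searches, when $f$ is $C^2$ away from the origin.

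**Key words.** BFGS, quasi-Newton, nonsmooth, nonconvex, homogeneous function, Broyden class, R-linear convergence

**AMS subject classifications.** 90C53, 90C30, 65K05

## 1. Introduction.

Powell [Pow76] proved that BFGS with a Wolfe line search minimizes smooth convex functions with bounded level sets. Without convexity the method can fail [Dai02], even with exact line searches and bounded level sets [Mas14]. Yet experiments on nonsmooth functions, convex or not, typically show linear convergence [LO13].

Lewis and Overton [LO08] isolated this phenomenon on homogeneous functions. They proved that BFGS with an exact line search converges linearly on the Euclidean norm in two variables. On $\|Ax\|$ in more variables, they observed a linear rate depending on the dimension alone. They contrasted this with steepest descent, which they showed to converge linearly on every positive, positively homogeneous function that is $C^2$ away from the origin, but at a rate depending on conditioning. This raises a natural question. Can a variable metric method have a rate that depends only on the dimension, over all homogeneous functions?

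Later work gave convergence under convexity. Guo and Lewis [GL18] treated the Euclidean norm in every dimension. Xie [Xie26] treated all norms and several other convex classes, and showed that BFGS can fail on a coercive polyhedral function. These convergence theorems give no linear rate, and the preprint [Pre26] reports that the linear rate of nonsmooth BFGS can be arbitrarily slow.

We answer the question affirmatively, assuming neither convexity nor smoothness. The method is standard BFGS, applied to $\log f$. Steepest descent with an exact line search cannot distinguish $f$ from $\log f$, but BFGS can. The logarithm satisfies $\nabla(\log f)(x)^Tx=1$, an identity familiar from logarithmically homogeneous barriers [NN94], and we show that this identity can take the place of convexity. Forming the logarithm presupposes that the optimal value is known and normalized to zero.

Section 2 defines the algorithm and records two estimates, both closely related to those of [Xie26]. Section 3 proves the linear rate, and Section 4 proves that it cannot be improved. Section 5 treats a class of inhomogeneous convex functions, and Section 6 treats exact line searches. Section 7 gives the weaker conclusions that we can prove without the logarithm, and Section 8 concludes.

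## 2. The Algorithm.

Let $F$ be locally Lipschitz near each iterate $x_k$, and let $g_k\neq0$ be any Clarke subgradient [Cla83] of $F$ at $x_k$, for example the gradient when it exists. Starting from $x_0$ and a positive definite matrix $H_0$, the iteration is as follows.

Step: $s_k=-\alpha_kH_kg_k$ with $\alpha_k>0$, and $x_{k+1}=x_k+s_k$;

Gradient increment: $y_k=g_{k+1}-g_k$;

Update: $H_{k+1}=V_kH_kV_k^T+(s_k^Ty_k)^{-1}s_ks_k^T$, where $V_k=I-(s_k^Ty_k)^{-1}s_ky_k^T$.

We write
$$\tau_k=g_k^TH_kg_k,\qquad \delta_k=-g_k^Ts_k,\qquad \sigma_k=s_k^Ty_k,\qquad m_k=\frac{\delta_k^2}{\sigma_k},\qquad \Delta_k=F(x_k)-F(x_{k+1}).$$
Fix $0<c_1<c_2<1$, and set $\omega=1-c_2$ and $c=c_1\omega$. The Armijo and Wolfe conditions are
$$\Delta_k\ge c_1\delta_k\qquad\text{and}\qquad\sigma_k\ge\omega\delta_k. \tag{2.1}$$
They imply
$$m_k\le\delta_k/\omega\le\Delta_k/c. \tag{2.2}$$
An *Armijo-Wolfe run* is any finite or infinite sequence generated in this way that satisfies (2.1) and does not reach a minimizer. How the steps are found is immaterial: we count iterations, not function evaluations. The *strong* Wolfe condition requires in addition that $\sigma_k\le(1+c_2)\delta_k$.

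We call the line search *exact* if $g_{k+1}^Ts_k=0$ and $x_{k+1}$ minimizes $F$ on the segment $[x_k,x_{k+1}]$. For smooth $F$, this covers both the first local minimizer and a global minimizer along the ray. The Armijo condition may then fail, but $\sigma_k=m_k=\delta_k$, so we take $\omega=1$.

The matrices $B_k=H_k^{-1}$ are positive definite and satisfy the standard relations [NW06, Chap. 6]
$$B_{k+1}=\hat B_k+\frac{y_ky_k^T}{\sigma_k},\qquad \hat B_k=B_k-\frac{g_kg_k^T}{\tau_k},\qquad \det B_{k+1}=\frac{\tau_k}{m_k}\det B_k. \tag{2.3}$$
The matrix $\hat B_k$ is positive semidefinite, and $\hat B_ks_k=0$.

The next two lemmas use only the Wolfe condition. The first is the summed form of Xie's radial identity [Xie26, Lemma 2]. The second is a variant of his estimate for principal minors [Xie26, Theorems 1 and 2], in a form that will yield sharp constants.

LEMMA 2.4. *With $u_k=g_k^Tx_k$, we have $y_k^Tx_{k+1}=u_{k+1}-u_k+\delta_k$ and*
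$$\sum_{k\le N}\frac{u_k^2}{\tau_k}\le x_0^TB_0x_0+\sum_{k<N}\frac{(y_k^Tx_{k+1})^2}{\sigma_k}.$$

**Proof** The first claim holds because $g_k^Tx_{k+1}=u_k-\delta_k$. Since $\hat B_ks_k=0$, (2.3) gives
$$x_{k+1}^TB_{k+1}x_{k+1}=x_k^TB_kx_k-\frac{u_k^2}{\tau_k}+\frac{(y_k^Tx_{k+1})^2}{\sigma_k}.$$
Now sum over $k<N$ and use $x_N^T\hat B_Nx_N\ge0$. □

LEMMA 2.5. *If $\|y_k\|\le Y$ for all $k<N$, then for every $\lambda>0$,*
$$\prod_{k<N}\frac{m_k+\lambda}{\tau_k}\ \ge\ \Big(1+\frac{Y^2\|H_0\|}{\omega^2\lambda}\Big)^{-n}.$$

**Proof** Put $R=Y^2/(\omega^2\lambda)$ and $D_k=\det(B_k+RI)/\det B_k$. Since $0\preceq\hat B_k\preceq B_k$,
$$\det(B_{k+1}+RI)=\det(\hat B_k+RI)\Big(1+\frac{y_k^T(\hat B_k+RI)^{-1}y_k}{\sigma_k}\Big)\le\det(B_k+RI)\Big(1+\frac{\omega^2\lambda}{\sigma_k}\Big).$$
As $\omega^2m_k\le\sigma_k$, we deduce from (2.3) that $D_{k+1}/D_k\le(m_k+\lambda)/\tau_k$. Finally, $D_N\ge1$ and $D_0\le(1+R\|H_0\|)^n$. □

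## 3. Linear Convergence on the Logarithm.

By a *gauge* we mean a Lipschitz function $f:\mathbf R^n\to\mathbf R$ with $f(tx)=tf(x)$ for $t\ge0$ and $f(x)>0$ for $x\ne0$. We do not require convexity. Let $L$ be a Lipschitz constant, write $f_k=f(x_k)$, and define
$$\Phi=1+x_0^TB_0x_0,\qquad C_N=e^{\Phi}\Big(f_0^2+\frac{4L^2\|H_0\|}{\omega^2}\,N\Big)^{1/2}. \tag{3.1}$$
Thus $C_N=O(\sqrt N)$.

THEOREM 3.2 (a rate independent of the function). *Let $\rho_n\in(0,1)$ be the unique solution of*
$$\log(1/\rho)=c_1(1-c_2)\,\rho^n.$$
*For every gauge $f$ on $\mathbf R^n$, every Armijo-Wolfe run on $F=\log f$ satisfies*
$$f(x_N)\le C_N\,\rho_n^N\qquad(N\ge1).$$

**Proof** Define $t$ and $\theta$ by $f_N=f_0e^{-Nt}=C_Ne^{-N\theta}$. With $\Lambda=4L^2\|H_0\|/(\omega f_0)^2$, we have
$$t=\frac1N\sum_{k<N}\Delta_k\ge0,\qquad \theta=t+\frac\Phi N+\frac{\log(1+\Lambda N)}{2N}.$$
We must show $\theta\ge\log(1/\rho_n)$.

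Since $f_kg_k$ is a subgradient of $f$, we have $\|g_k\|\le L/f_N$ for $k\le N$. We apply Lemma 2.5 with $Y=2L/f_N$ and $\lambda=1/N$. For these values,
$$1+\frac{Y^2\|H_0\|}{\omega^2\lambda}=1+\Lambda Ne^{2Nt}\le e^{2N\theta}.$$
Taking $N$th roots and using the arithmetic-geometric mean inequality twice gives
$$\Big(\frac1N+\frac1N\sum_{k<N}m_k\Big)\Big(\frac1N\sum_{k<N}\frac1{\tau_k}\Big)\ \ge\ e^{-2n\theta}. \tag{3.3}$$

So far we have not used homogeneity. Euler's identity $v^Tx=f(x)$ holds for gradients $v$ of $f$, and therefore, by taking limits and convex combinations, for Clarke subgradients. Hence $u_k=1$ for all $k$, and $y_k^Tx_{k+1}=\delta_k$ exactly. Lemma 2.4 becomes
$$\sum_{k<N}\frac1{\tau_k}\le x_0^TB_0x_0+\sum_{k<N}m_k. \tag{3.4}$$
By (2.2), each factor on the left of (3.3) is now at most $\Phi/N+t/c\le\theta/c$. Thus $\theta e^{n\theta}\ge c$. The function $\theta e^{n\theta}$ is increasing for $\theta\geq0$ and equals $c$ at $\log(1/\rho_n)$, so the result follows. □

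The number $w=n\log(1/\rho_n)$ solves $we^w=cn$. For fixed $c_1,c_2$, we therefore have
$$1-\rho_n\sim\frac{\log n}{n}\qquad\text{as }n\to\infty,$$
so even the line search parameters disappear from the leading term. Since $f$ dominates a multiple of the norm, the iterates also converge with R-linear rate $\rho_n$.

## 4. Spirals and the Sharpness of the Rate.

We next show that $\rho_n$ is the supremum of the rates that occur.

THEOREM 4.1. *Let $n\ge2$ and $0<\rho<\rho_n$. There is a gauge $f$ on $\mathbf R^n$, of class $C^\infty$ away from the origin, and an infinite Armijo-Wolfe run on $\log f$, such that $f(x_k)=\rho^k$ for all $k$.*

We construct the run first and the function afterwards. Let $\chi$ be a real monic polynomial of degree $n\geq1$ with all its zeros in the open unit disk. Let $T$ be the left shift on real sequences $v=(v(0),v(1),\ldots)$. The space
$$\mathcal V_\chi=\{v:\chi(T)v=0\}$$
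has dimension $n$, and we give it the $\ell^2$ inner product. On this space $T$ has characteristic polynomial $\chi$. Let $\delta>0$ be the smallest singular value of $I-T$ on $\mathcal V_\chi$. The quadratic form
$$Q(v)=\|v-Tv\|^2-\delta^2\|v\|^2$$
is positive semidefinite and singular, and it satisfies
$$Q(v)-Q(Tv)=(v(0)-v(1))^2-\delta^2v(0)^2. \tag{4.2}$$
When $\chi(0)\ne0$, we extend sequences backwards by $v(-k)=(T^{-k}v)(0)$.

LEMMA 4.3. *The null space of $Q$ is spanned by a vector $s$ with $s(0)=-\delta$. The vector $x=-(I-T)^{-1}s$ satisfies $x(0)=1$. If $\chi(0)\neq0$, the number $\sigma=s(-1)-s(0)$ equals $\delta^2/\chi(0)$.*

**Proof** If $Q(v)=0$ and $v(0)=0$, then (4.2) forces $Q(Tv)=0$ and $v(1)=0$. By induction $v=0$. This proves the first claim, and shows that
$$P(v)=Q(v)+\delta^2v(0)^2$$
is positive definite.

Since $Tx=x+s$, we have $Q(Tx)=Q(x)$, so (4.2) gives $x(0)=\pm1$. If $\chi(0)\ne0$, applying (4.2) to $T^{-1}v$ gives
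$$P(T^{-1}v)=Q(v)+(v(-1)-v(0))^2. \tag{4.4}$$
For any linear functional $a$, the determinant of the form $Q+a^2$ is a fixed positive multiple of $a(s)^2$. Taking determinants in (4.4) therefore gives $\delta^4/\chi(0)^2=\sigma^2$.

To find the two signs, consider the polynomials $\chi_t(z)=t^n\chi(z/t)$ for $0<t\le1$, together with $\chi_0(z)=z^n$. Use the first $n$ entries of a sequence as coordinates. The shift and the inner product then depend continuously on $t\in[0,1]$. So does $\delta$, and, because the null space is one-dimensional, so do $s$ and $x$.

At $t=0$ the coordinates are orthonormal, and $W=(I-T)^{-1}$ is the upper triangular matrix of ones. The vector $s$ is an eigenvector for the largest eigenvalue of $WW^T$, a matrix with positive entries. By Perron's theorem, $s(0),\ldots,s(n-1)$ are all negative. Hence $x(0)>0$, and by continuity $x(0)=1$ for every $t$.

Finally, as $t\downarrow0$, the recurrence defining $\mathcal V_{\chi_t}$ shows that $\chi_t(0)s(-1)+s(n-1)\to0$. Thus $\chi_t(0)\sigma>0$ for small $t>0$. This quantity is continuous and nonzero on $(0,1]$, so it is positive at $t=1$. □

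**Proof of Theorem 4.1** We take the zeros of $\chi$ to be
$$\rho e^{\pm i\psi_j},\qquad 0<\psi_1<\cdots<\psi_{\lfloor n/2\rfloor}<\pi,$$
together with $-\rho$ if $n$ is odd. Then $\chi(0)=\rho^n$, so $\sigma=\delta^2/\rho^n>0$.

*The run.* Regard gradients as linear functionals and Hessian approximations as quadratic forms on $\mathcal V_\chi$. Define
$$x_k=T^kx,\qquad g_k(v)=v(-k),\qquad B_k(v)=P(T^{-k}v)/\sigma.$$
Then $x_1-x_0=s$ and $B_0s=-(\delta^3/\sigma)g_0$, so $s$ is a positive multiple of the BFGS direction. Moreover $\delta_0=\delta$, $\sigma_0=\sigma$ and $\tau_0=\sigma/\delta^2$. Consequently $\hat B_0=Q/\sigma$, and (4.4) says precisely that $B_1$ is the update (2.3). Step $k$ is the image of step $0$ under the change of variables $T^k$. We thus have a BFGS sequence with $\delta_k=\delta$, $\sigma_k=\sigma$ and $g_k(x_k)=1$ for all $k$.

*The angles.* Once we arrange that $f(x_k)=\rho^k$, conditions (2.1) will hold provided
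$$\omega\rho^n<\delta<\frac{\log(1/\rho)}{c_1}. \tag{4.5}$$
This interval is nonempty because $\rho<\rho_n$. Since $\delta\le|1-\rho e^{i\psi_1}|$ and $1-\rho<\log(1/\rho)$, the second inequality holds for small $\psi_1$.

We claim that the first holds when all the angles are near $\pi$. By continuity it suffices to check this for $\chi(z)=(z+\rho)^n$. The identity
$$2\langle v,v-Tv\rangle=\|v-Tv\|^2+v(0)^2$$
shows that $W=(I-T)^{-1}$ satisfies $W+W^T=I+rr^T$ for some vector $r$. Choose an orthonormal basis in which $W$ is upper triangular. Its diagonal entries equal $1/(1+\rho)$, so $r_i^2=(1-\rho)/(1+\rho)$ for every $i$. Its entries above the diagonal are $r_ir_j$. Therefore
$$\frac1\delta=\|W\|\le\frac{1+n(1-\rho)}{1+\rho}<\rho^{-n},$$
which proves the claim.

The set of admissible angles is connected and $\delta$ is continuous on it. Hence (4.5) holds on a nonempty open subset. In that subset, choose angles that are rational multiples of $\pi$.

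*The function.* The operator $U=T/\rho$ now has finite order, say $q$. We claim that the points $z_k=U^kx$, for $0\le k<q$, are distinct. Let $\tilde\chi$ be the monic polynomial of least degree with $\tilde\chi(T)x=0$. It divides $\chi$, and $s\in\mathcal V_{\tilde\chi}\subset\mathcal V_\chi$. Hence $\tilde\chi$ yields the same $\delta$, $s$ and $\sigma$ as $\chi$. Lemma 4.3 gives $\tilde\chi(0)=\rho^n$, and since all zeros have modulus $\rho<1$, we get $\tilde\chi=\chi$. The $z_k$ therefore span $\mathcal V_\chi$. Thus $U^jx=x$ implies $U^j=I$, proving the claim.

Choose new coordinates identifying $\mathcal V_\chi$ with $\mathbf R^n$, in which $U$ is orthogonal and $x$ is a unit vector. The vectors $\gamma_k=\rho^kg_k$ have period $q$ and satisfy $\gamma_k^Tz_k=1$. Take a $C^\infty$ function $\varphi$ on the unit sphere having value zero and tangential gradient $\gamma_k-z_k$ at each of the finitely many points $z_k$. Define
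$$f(z)=\|z\|\exp\varphi(z/\|z\|),\qquad f(0)=0.$$
This is a gauge with $f(x_k)=\rho^k$ and $\nabla(\log f)(x_k)=g_k$, as required. □

## 5. Convex Functions That Are Not Homogeneous.

The proof of Theorem 3.2 still gives a linear rate if the terms on the right in Lemma 2.4 are merely bounded on average. For convex functions, a condition along rays ensures this.

Let $f:\mathbf R^n\to\mathbf R$ be convex, translated so that $f(0)=\min f=0$. Consider the following condition, for a constant $M\ge1$: whenever $0<f(x)\le f_0$, $v\in\partial f(x)$ and $0\le\epsilon\le1$,
$$f((1-\epsilon)x)\le f(x)-\epsilon v^Tx+M\epsilon^2f(x). \tag{5.1}$$
This is a scale-free version of Xie's inward model condition. The idea of converting such a condition into a bound on radial secants is also his [Xie26, Section 3.2].

THEOREM 5.2. *Suppose the convex function $f$ satisfies (5.1), and its subgradients have norm at most $L$ on $\{f\le f_0\}$. Let $r\in(0,1)$ solve*
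$$\log(1/r)=\frac{c_1(1-c_2)^2}{20M}\,r^{2n}.$$
*Then every Armijo-Wolfe run on $\log f$ satisfies $f(x_N)\le C_Nr^N$.*

**Proof** Convexity and the case $\epsilon=1$ of (5.1) give $1\le u_k\le1+M\le2M$. Fix $k$, write $v=f_kg_k$ and $v'=f_{k+1}g_{k+1}$, and set
$$a=\frac{(v'-v)^Tx_{k+1}}{f_k},\qquad b=\frac{(v'-v)^Ts_k}{f_k},\qquad \beta=\frac{f_{k+1}}{f_k}.$$
The two numbers $f_{k+1}-f_k-v^Ts_k$ and $f_k-f_{k+1}+v'^Ts_k$ are nonnegative and sum to $bf_k$. The subgradient inequality at $x_k$ therefore gives
$$f((1-\epsilon)x_{k+1})\ge f_{k+1}-bf_k-\epsilon v^Tx_{k+1}.$$
Comparing with (5.1) at $x_{k+1}$ yields $\epsilon a\le b+M\epsilon^2$. Exchanging the two points yields $\epsilon(b-a)\le b+M\epsilon^2$. Hence
$$|a|\le b/\epsilon+M\epsilon\qquad(0<\epsilon\le1).$$
If $b\le M$, optimizing over $\epsilon$ gives $a^2\le4Mb$. If $b>M$, then $|a|\le2b$, while $a=\beta u_{k+1}-u_k+\delta_k$ gives $|a|\le2M+\delta_k$. In both cases,
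$$a^2\le2b(2M+\delta_k).$$

Next, $b=\beta\sigma_k+(1-\beta)\delta_k\le\sigma_k/\omega$. Also $y_k^Tx_{k+1}=a+(1-\beta)u_{k+1}$, where $0\le1-\beta\le\delta_k$ by convexity. It follows that
$$\frac{(y_k^Tx_{k+1})^2}{\sigma_k}\le\frac{2a^2+8M^2\delta_k^2}{\sigma_k}\le\frac{8M+12M^2\delta_k}{\omega}.$$

Inequality (3.3) remains valid, with $\theta$ defined as before. Combining it with Lemma 2.4 and (2.2), we obtain
$$\frac\theta c\Big(\frac{8M}\omega+\frac{12M^2\theta}{c}\Big)\ge e^{-2n\theta}.$$
If $\theta\le c_1/M$, the bracket is at most $20M/\omega$, so $\theta e^{2n\theta}\ge c\omega/(20M)$. If $\theta>c_1/M$, the same inequality is immediate. Thus $\theta\ge\log(1/r)$. □

EXAMPLE 5.3. Condition (5.1) holds in each of the following cases.

(i) The function $f$ is a sum of nonnegative convex functions, each positively homogeneous of some degree $p\in[1,2]$, such as $z_1^2+|z_2|$. Here $M=1$, since $(1-\epsilon)^p\le1-p\epsilon+\epsilon^2$.

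(ii) The function $f$ is a convex polynomial of degree $d$. Markov's inequality, applied twice to $t\mapsto f(tx)$ on $[0,1]$, gives $M=2d^4$.

(iii) The function $f$ is convex and piecewise linear-quadratic, its minimizer is unique, and $f_0$ is sufficiently small. Near the minimizer, $f$ has the form $at+bt^2$ along each ray, with $a,b\ge0$, so $M=1$. This case includes $\ell_1$-regularized least squares with a unique solution. The local rate bound is then independent of the data.

## 6. The Broyden Family with an Exact Line Search.

We now return to the setting of [LO08]. By Dixon's theorem [Dix72], the members of the Broyden family with parameter in $[0,1]$, from BFGS to DFP, generate the same iterates from the same initial data when their exact line searches select the same point on each ray. The next result is thus a variable metric counterpart of the steepest descent theorem [LO08, Theorem 7.1], and it needs one derivative fewer.

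Let $f$ be a gauge that is $C^1$ away from the origin, and let $F=\log f$. By uniform continuity, there is a number $\epsilon\in(0,1)$ such that
$$|(\nabla F(x+ts)-\nabla F(x))^Ts|\le\tfrac12\quad\text{whenever } f(x)=1,\ f(x+s)\le1,\ 0\le t\le\epsilon. \tag{6.1}$$
The same $\epsilon$ serves for $x\mapsto f(Ax)$, for every nonsingular matrix $A$.

THEOREM 6.2. *For such a gauge, BFGS with an exact line search on $\log f$ either terminates at the origin or satisfies*
$$f(x_N)\le C_N\exp\Big(-\frac N4\min\Big\{\epsilon,\frac1n\Big\}\Big).$$
*The same holds for every Broyden parameter in $[0,1]$.*

**Proof** Scaling and integrating (6.1) gives
$$\Delta_k\ge F(x_k)-F(x_k+\epsilon s_k)\ge\epsilon(\delta_k-\tfrac12).$$
Hence $m_k=\delta_k\le\frac12+\Delta_k/\epsilon$. Inequalities (3.3) and (3.4) used only descent and the Wolfe condition, so they give
$$\Big(\frac12+\frac\theta\epsilon\Big)e^{n\theta}\ge1.$$
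If $\theta$ were less than both $\epsilon/4$ and $1/(4n)$, the left side would be less than $\frac34e^{1/4}<1$. □

## 7. BFGS without the Logarithm.

In this section $F=f$. Now $u_k=f_k$, and Lemma 2.4 reads
$$\sum_{k\le N}\frac{f_k^2}{\tau_k}\le x_0^TB_0x_0+\sum_{k<N}\frac{(\delta_k-\Delta_k)^2}{\sigma_k}. \tag{7.1}$$

Our first result adds an explicit rate to Xie's convergence theorem for norms. (He mentions finite-horizon versions of his basic estimate in a companion text, which we have not seen.)

THEOREM 7.2. *Consider an Armijo-Wolfe run on a gauge $f$. Suppose $\Delta_k\le2\delta_k$ for all $k$, as is automatic when $f$ is convex. With $E=x_0^TB_0x_0+f_0/c$, we have*
$$f(x_N)<\frac{4E}{cN^2}\qquad\text{whenever}\qquad N>n\log_2\Big(1+\frac{L^2\|H_0\|N^3}{E}\Big).$$

**Proof** Since $|\delta_k-\Delta_k|\le\delta_k$, inequalities (7.1) and (2.2) give $\sum_{k<N}f_k^2/\tau_k\le E$. Put $\lambda=f_N/(cN)$. From $\Delta_k/f_k^2\le1/f_{k+1}-1/f_k$ we obtain
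$$\sum_{k<N}\frac{m_k+\lambda}{f_k^2}\le\frac2{cf_N}.$$
Apply the arithmetic-geometric mean inequality to these two sums. Lemma 2.5 with $Y=2L$ then gives
$$\frac{2E}{cf_NN^2}\ge\Big(1+\frac{4cL^2\|H_0\|N}{\omega^2f_N}\Big)^{-n/N}.$$
If $f_N\ge4E/(cN^2)$, this implies $2^{N/n}\le1+L^2\|H_0\|N^3/E$, contrary to the assumption on $N$. □

Without convexity, $\Delta_k/\delta_k$ can be arbitrarily large, and we need a different argument. It is in the spirit of Powell's trace analysis [Pow71]. The closest earlier result we know is that of Pu and Yu [PY90], who proved stationarity of the limit for DFP on smooth nonconvex functions, assuming that the iterates converge.

LEMMA 7.3. *Let $d_k=s_k/\delta_k=-H_kg_k/\tau_k$. The positive semidefinite matrices $K_k=H_k-\tau_kd_kd_k^T$ satisfy*
$$K_{k+1}=K_k-\tau_{k+1}(d_{k+1}-d_k)(d_{k+1}-d_k)^T+\sigma_kd_kd_k^T.$$

**Proof** Drop the index $k$ and denote $k+1$ by a prime. The claim is equivalent to
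$$H'=K+\tau'(dd'^T+d'd^T)+(\sigma-\tau')dd^T.$$
As bilinear forms on $d^\perp$, both sides agree with $H$. Since $g^Td=-1$, it remains to compare their actions on $g$. The secant equation $H'y=s$ gives
$$H'g=-\tau'd'-\delta d\qquad\text{and}\qquad\tau'd'^Tg=\sigma-\delta-\tau'.$$
Since $Kg=0$, the right side also maps $g$ to $-\tau'd'-\delta d$. □

THEOREM 7.4. *Let $f$ be a gauge, not necessarily convex, whose gradient is locally Lipschitz away from the origin. Apply BFGS to $f$, either with an exact line search or with steps satisfying the Armijo and strong Wolfe conditions. Then the method terminates at the origin or $x_k\to0$. In the exact case, the same holds for every Broyden parameter in $[0,1]$.*

**Proof** Suppose instead that $f_k$ decreases to a positive limit. The iterates then lie in a compact set that avoids the origin, with $\|x_k\|\le R$, say. For some constant $C$,
$$|\delta_k-\Delta_k|\le C\|s_k\|^2\qquad\text{and}\qquad\sigma_k\le C\|s_k\|^2.$$
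For short steps these bounds follow from Lipschitz continuity of the gradient, and for long steps from boundedness.

Clearly $\Delta_k\to0$. We also have $\delta_k\to0$. This is immediate under the Armijo condition. For an exact line search, uniform continuity of the gradient provides, for each $\eta>0$, an $\epsilon>0$ such that $\Delta_k\ge\epsilon(\delta_k-\eta)$ for all $k$.

Set
$$e_k=s_k^Td_k=\frac{\|s_k\|^2}{\delta_k},\qquad S_N=\sum_{k<N}e_k.$$
Since $e_k\ge\omega/C$, we have $S_N\to\infty$. Furthermore,
$$\frac{(\delta_k-\Delta_k)^2}{\sigma_k}\le\frac C\omega\,|\delta_k-\Delta_k|\,e_k=o(e_k),$$
so (7.1) gives $\sum_{k\le N}1/\tau_k=o(S_N)$.

Taking traces in Lemma 7.3 and using $\sigma_k\le2\delta_k$, we obtain
$$\sum_{k<N}\tau_{k+1}\|d_{k+1}-d_k\|^2\le\operatorname{tr}H_0+2S_N.$$
By the Cauchy-Schwarz inequality, $Z_N=\sum_{k<N}\|d_{k+1}-d_k\|$ is $o(S_N)$. But summation by parts gives
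$$S_N=x_N^Td_N-x_0^Td_0-\sum_{k<N}x_{k+1}^T(d_{k+1}-d_k)\le2R(\|d_0\|+Z_N)=o(S_N),$$
which is impossible. □

## 8. Conclusions.

Lewis and Overton observed on $\|Ax\|$ a linear rate governed by the dimension alone. For BFGS with Armijo-Wolfe steps on the logarithm, such a rate holds for every gauge, however nonsmooth, nonconvex or ill conditioned, and Theorems 3.2 and 4.1 determine its worst-case value exactly.

That worst case ranges over all gauges and all admissible steps. It may be better for norms, or for a particular line search. For BFGS on $f$ itself, we have proved convergence on the whole class that [LO08] considered for steepest descent, but not a linear rate. Nor have we settled the convergence of the steplengths on the Euclidean norm observed there for $n>2$.
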